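# On Damping the Linearized Jacobi Method for the Strongly Monotone Variational Inequality Problem on a Box

Claude

*Autonomous unpublished manuscript*

## RÉSUMÉ

Nous étudions la méthode de Jacobi linéarisée pour une inégalité variationnelle sur un pavé. Chaque terme diagonal du jacobien est positif et varie d'un facteur au plus $\kappa$, et la condition classique de convergence locale est satisfaite partout avec une constante $q<1$. Lorsque $\kappa\to\infty$, le seuil sur $q$ en deçà duquel les petits pas assurent la convergence globale est d'ordre $1/\log^2\kappa$ en dimension quelconque, et d'ordre $1/\log\kappa$ en dimension fixée $n\ge2$. Nous montrons aussi que réduire le pas peut détruire la convergence.

## ABSTRACT

We ask when a small step makes the linearized Jacobi method globally convergent for a variational inequality on a box. We assume that each diagonal entry of the Jacobian is positive and varies by a factor of at most $\kappa$, and that the classical condition for local convergence holds at every point with a constant $q<1$. As $\kappa\to\infty$, the threshold on $q$ below which small steps always succeed is of order $1/\log^2\kappa$ if the dimension is unrestricted, and of order $1/\log\kappa$ in each fixed dimension $n\ge2$. We also show that damping can destroy convergence. For every $q\in(0,1)$ there is a smooth unconstrained problem, with large dimension and large $\kappa$, on which the undamped method converges from every starting point while every sufficiently small step fails on an open set of starting points.

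**Key words:** Variational inequalities, Linearized Jacobi method, Under-relaxation, Global convergence.

## 1 Introduction

Given a closed convex set $\Omega\subset R^n$ and a continuously differentiable mapping $s$, the variational inequality problem asks for $v^*\in\Omega$ with

$$s(v^*)^T(v-v^*)\ge0,\quad\forall v\in\Omega. \tag{1}$$

Two classical methods replace $s$, at the iterate $v^l$, by $s(v^l)+\frac1\alpha D(v-v^l)$, where $\alpha>0$ is a step. The projection method (Dafermos, 1980) uses a fixed symmetric positive definite matrix $D$. It converges for all small $\alpha$ when $s$ is strongly monotone and Lipschitz continuous. The linearized Jacobi method (LJM) uses the diagonal $D(v^l)$ of the current Jacobian, whose entries we denote by $d_i(v^l)$.

Wu (1992, Section 5.1) compared these methods within a simplicial decomposition scheme. He reported an instance on which the LJM converged for $\alpha=0.2$ but not for $\alpha=0.008$ or $\alpha=2$. He suggested that small steps might not protect the LJM as they protect the projection method, and left the matter for later study. We ask here how weak the interactions between the variables must be for small steps to be safe.

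We use two assumptions, both required at all $v\in\Omega$:

A1) there are constants $\underline d_i>0$ with $\underline d_i\le d_i(v)\le\kappa\,\underline d_i$;

A2) $\|D(v)^{-1/2}(\nabla s(v)-D(v))D(v)^{-1/2}\|_2\le q<1$.

Together they imply that $s$ is strongly monotone and Lipschitz continuous.

The earlier results closest to ours are of two kinds. The first are local. The inequality in A2), imposed at the solution, gives local convergence of the undamped LJM (Pang and Chan, 1982), and Florian and Spiess (1982) use a similar condition for the diagonalization method. The second are global (Pang and Chan, 1982, Dafermos, 1983). They use one fixed scaling matrix, or compare scaling matrices taken at unrelated points. Such a change of norm can cost a factor $\kappa^{1/2}$, so that under A1) and A2) estimates of this kind require $q$ to be smaller than a negative power of $\kappa$. As to the effect of the step, Hadiji et al. (2024, Appendix D) give a time-varying problem on which gradient descent converges for one step and diverges for a range of smaller ones. We know of no earlier strongly monotone problem on which the LJM converges globally without damping and fails for all small steps.

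We take $\Omega$ to be a box, that is, a product of closed intervals which may be unbounded. This includes systems of equations and complementarity problems. Put $\lambda=\log_2(16\kappa)$. Our results under A1) and A2) are the following:

- if $q\le1/(250\lambda^2)$, the LJM converges globally for every $\alpha\le1/(8\kappa)$, at a linear rate that does not depend on the dimension;
- if $q\le1/(100n\lambda)$, it converges globally for every $\alpha\le1/\kappa$;
- both orders in $\kappa$ are sharp: for large $\kappa$, one smooth mapping can defeat all sufficiently small steps with $q=10^6/\ln^2\kappa$ in high dimension, and with $q=7200/\ln\kappa$ in the plane;
- for every $q\in(0,1)$ there is an unconstrained problem, with $n$ and $\kappa$ depending on $q$, on which the LJM converges globally for all $\alpha$ near 1 but not for any sufficiently small $\alpha$, nor for any $\alpha\ge2$.

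The constants are not optimized, and the two convergence results do not cover general polyhedra.

The main tool is an estimate of the oscillation of $s$ on triangles, which substitutes for a potential. We combine it with several known ideas. The dyadic summation is in the manner of Rademacher and Menshov; see Gantumur (2026) for a recent dyadic argument on Galerkin methods. Enclosing iterates in boxes is customary for chaotic relaxation (Chazan and Miranker, 1969). The logarithmic growth of truncated Hilbert matrices is classical (Kwapień and Pełczyński, 1970), and Oswald (1994) used triangular truncation in the analysis of SOR. Changing derivatives by rapid oscillations of small amplitude goes back to Nash (1954).

Section 2 fixes the notation. Section 3 proves the convergence results. Section 4 shows how to make the LJM follow a closed path, and Section 5 uses this to build the counterexamples. Section 6 concludes.

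## 2 Preliminaries and results

The Jacobian $\nabla s$ has entries $\partial s_i/\partial v_j$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|u\|_D^2=u^TDu$, and $e_i$ for the unit vectors. Smooth means $C^\infty$. On a box $\Omega=\prod_i\Omega_i$ the method reads as follows.

**LJM**

*Initialization.* Choose $v^0\in\Omega$ and $\alpha>0$.

*Iteration.* For each $i$, let $v_i^{l+1}$ be the projection of $v_i^l-\alpha s_i(v^l)/d_i(v^l)$ on $\Omega_i$.

The fixed points are the solutions of (1). With $\Delta^l=v^{l+1}-v^l$, the projection inequality gives

$$-s_i(v^l)\Delta_i^l\ge\frac{d_i(v^l)}{\alpha}(\Delta_i^l)^2. \tag{2}$$

**Proposition 2.1** *Let $J$ be a square matrix with diagonal part $D$.*

P1) *If $D$ is positive and $J$ satisfies A2), then $u^TJu\ge(1-q)\|u\|_D^2$ and $\|J\|\le2\|D\|$.*

P2) *If $\|C^{-1/2}(J-C)C^{-1/2}\|\le q'<1/3$ for a positive diagonal matrix $C$, then $(1-q')C\le D\le(1+q')C$, and $J$ satisfies A2) with $q=2q'/(1-q')$.*

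P3) *The matrices with positive diagonal that satisfy A2) with a given $q$ form a convex set.*

Proof. P1) is immediate. In P2), the diagonal part of a matrix has no larger norm than the matrix. This gives the bounds on $D$ and also $\|C^{-1/2}(J-D)C^{-1/2}\|\le2q'$, and the claim follows. For P3), A2) is equivalent to the inequalities $2u^T(J-D)w\le q(\|u\|_D^2+\|w\|_D^2)$ for all $u,w$, which are linear in $J$. □

For $x,y\in\Omega$ we define the work and the absolute work of $s$ along the segment $[x,y]$:

$$W(x,y)=\sum_i\int_{[x,y]}s_i\,dv_i,\qquad T(x,y)=\sum_i\int_{[x,y]}|s_i|\,|dv_i|.$$

For a compact convex set $Q\subset\Omega$, let $T(Q)=\max_{x,y\in Q}T(x,y)$. Let $o_i(c)$ be the maximum minus the minimum of $s_i$ on the slice $\{v\in Q:v_i=c\}$, with $o_i(c)=0$ if the slice is empty, and put

$$O(Q)=\sum_i\int o_i(c)\,dc.$$

Thus $O(Q)=0$ when each $s_i$ depends on $v_i$ only.

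## 3 Global convergence for small steps

Throughout this section $\Omega$ is a box and A1) and A2) hold. Multiplying $v_i$ by $\underline d_i^{1/2}$ and dividing $s_i$ by the same number changes neither the method nor $q$ and $\kappa$. We therefore assume that $1\le d_i(v)\le\kappa$. Note that $\lambda\ge4$.

**Proposition 3.1** *Suppose that $q\le1/100$. Then $\|y-x\|^2\le7T(x,y)$ for all $x,y\in\Omega$, and every triangle $Q\subset\Omega$, possibly degenerate, satisfies*

$$O(Q)\le17q\lambda\,T(Q). \tag{3}$$

Proof. Let $u=y-x$. By P1) and an integration by parts,

$$(1-q)\int_0^1a(1-a)\|u\|^2_{D(x+au)}\,da\le\int_0^1(2a-1)\,s(x+au)^Tu\,da\le T(x,y). \tag{4}$$

Since $D\ge I$, we get $\|u\|^2\le6T(x,y)/(1-q)$, which proves the first claim.

Let $\Phi$ map a plane triangle $\Sigma$ affinely onto $Q$. If $\Phi_i$ is not constant, its level sets in $\Sigma$ are parallel segments, and $o_i(c)$ is at most the variation of $s_i\circ\Phi$ along the segment of level $c$. Integrating in $c$ gives

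$$\int o_i(c)\,dc\le\iint_\Sigma|\det\nabla(s_i\circ\Phi,\Phi_i)|. \tag{5}$$

If $\Phi_i$ is constant, both sides vanish.

Cover $\Sigma$ by the three parallelograms spanned at a vertex by halves of the two adjacent sides. They are contained in $\Sigma$. Parametrize the image of one of them as $p+au+bw$ with $(a,b)\in[0,1]^2$. In these variables the sum of the integrands in (5) is

$$\sum_i|(\nabla s\,u)_iw_i-(\nabla s\,w)_iu_i|.$$

The diagonal of $\nabla s$ cancels in each term. By A2) and the Cauchy–Schwarz inequality, the sum is therefore at most $2q\|u\|_D\|w\|_D$.

Put $T'=T(Q)/(1-q)$ and $\omega(a)=a(1-a)+1/(6\kappa)$. We have $\|u\|_D^2\le\kappa\|u\|^2\le6\kappa T'$. Together with (4), this gives

$$\int_0^1\omega(a)\|u\|_D^2\,da\le2T'\quad\text{for every }b.$$

The same holds for $w$ with $a$ and $b$ exchanged. Hence

$$\iint\|u\|_D\|w\|_D\le\frac12\iint\left(\frac{\omega(a)}{\omega(b)}\|u\|_D^2+\frac{\omega(b)}{\omega(a)}\|w\|_D^2\right)\le2T'\int_0^1\frac{da}{\omega(a)}.$$

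With $\tau=1/(6\kappa)$ we have $(1+\tau)\omega(a)\ge(a+\tau)(1-a+\tau)$. The last integral is thus at most $2\ln(1+6\kappa)\le2\lambda\ln2$. Adding the three parallelograms, we obtain $O(Q)\le24(\ln2)q\lambda T'\le17q\lambda T(Q)$. □

The next proposition says that $T$ nearly satisfies the triangle inequality and that $W$ is nearly additive.

**Proposition 3.2** *Suppose that $q\lambda\le1/1000$ and put $\varepsilon=18q\lambda$. For $x,y,z\in\Omega$ and $S=T(x,y)+T(y,z)$,*

$$T(x,z)\le(1+\varepsilon)S,\qquad|W(x,z)-W(x,y)-W(y,z)|\le\varepsilon S.$$

Proof. Let $Q$ be the triangle with vertices $x,y,z$. Every nonempty slice $\{v\in Q:v_i=c\}$ meets $[x,y]\cup[y,z]$. A segment in $Q$ along which $v_i$ is not constant meets each such slice at most once. Comparing $|s_i|$ at the two meeting points, integrating in $c$ and summing over $i$, we find

$$T(Q)\le S+O(Q).$$

With (3) this gives $O(Q)\le17q\lambda(S+O(Q))$, so $O(Q)\le\varepsilon S$. The first inequality follows.

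The oriented boundary of $Q$ crosses almost every nonempty slice once upward and once downward. Thus $|\oint s_i\,dv_i|\le\int o_i(c)\,dc$, and summing over $i$ gives the second inequality. □

We measure progress by the regularized gap function of Fukushima (1992),

$$f(v)=\max_{u\in\Omega}\left\{s(v)^T(v-u)-\tfrac14\|u-v\|^2\right\}.$$

It is continuous and nonnegative on $\Omega$, and it vanishes exactly at the solution of (1). It need not decrease at each iteration.

**Proposition 3.3 (Global convergence in any dimension)** *Suppose that $q\le1/(250\lambda^2)$ and $\alpha\le1/(8\kappa)$. Then, for every $v^0\in\Omega$, the LJM converges to the solution $v^*$ of (1), and*

$$\|v^l-v^*\|\le55\sqrt{\kappa f(v^0)}\;2^{-\alpha l/(128\kappa)}.$$

Proof. *One step.* Put $E_l=-s(v^l)^T\Delta^l$. We claim that

$$E_l=\sum_i|s_i(v^l)\Delta_i^l|,\qquad E_l\ge\frac{\|\Delta^l\|^2}{\alpha},\qquad E_l\ge\frac{\alpha}{2\kappa}f(v^l). \tag{6}$$

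The first two relations follow from (2). For the third, $v^{l+1}$ maximizes $s(v^l)^T(v^l-u)-\frac1{2\alpha}\|u-v^l\|^2_{D(v^l)}$ over $\Omega$, and the maximum is at most $E_l$. It suffices to evaluate this function at $u=v^l+\frac\alpha{2\kappa}(P-v^l)$, where $P$ attains $f(v^l)$.

*One block.* Let $b=\lfloor1/(8\kappa\alpha)\rfloor$, so that $1/(16\kappa)\le b\alpha\le1/(8\kappa)$. Consider $b$ consecutive steps leading from $x$ to $y$. Let $E$ be the sum of their $E_l$ and let $R$ be the sum of their lengths. By (6), $R^2\le b\alpha E$. Every $p\in[x,y]$ is within $R$ of every iterate of the block, and $\|\nabla s\|\le2\kappa$. Hence

$$\sum_l\sum_i|s_i(p)-s_i(v^l)|\,|\Delta_i^l|\le2\kappa R^2\le E/4.$$

Since $y-x=\sum_l\Delta^l$, it follows that

$$T(x,y)\le\tfrac54E,\qquad-W(x,y)\ge\tfrac34E. \tag{7}$$

*Many blocks.* Let $k=\lceil2\lambda\rceil\le9\lambda/4$ and $N=2^kb$. Then $16\kappa\le N\alpha\le64\kappa$. Consider the $N$ steps from $v^l$ to $v^{l+N}$, and now let $E=E_l+\dots+E_{l+N-1}$. For $0\le j\le k$, divide these steps into consecutive groups of $2^jb$. Let $T_j$ and $W_j$ be the sums of $T$ and $W$ over the chords that join the ends of the groups.

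Proposition 3.2 applies and gives $T_{j+1}\le(1+\varepsilon)T_j$ and $|W_{j+1}-W_j|\le\varepsilon T_j$. As $k\varepsilon\le0.162<\ln(6/5)$, we have

$$|W_k-W_0|\le((1+\varepsilon)^k-1)T_0\le T_0/5.$$

By (7), $-W(v^l,v^{l+N})\ge E/2$. On the other hand, P1) gives

$$-W(v,u)\le s(v)^T(v-u)-\tfrac{1-q}2\|u-v\|^2\le f(v).$$

Combining these bounds with (6), we obtain

$$\frac\alpha{2\kappa}\sum_{j=l}^{l+N-1}f(v^j)\le E\le2f(v^l). \tag{8}$$

*Conclusion.* The sum in (8) is at most $Nf(v^l)/4$. So some $j$ with $l<j<l+N$ has $f(v^j)\le f(v^l)/2$. We thus find indices $0=l_0<l_1<\cdots$ with $l_{r+1}-l_r<N$ and $f(v^{l_r})\le2^{-r}f(v^0)$. By (6) and (8), the path from $v^{l_r}$ to $v^{l_{r+1}}$ has length at most

$$\left(2N\alpha f(v^{l_r})\right)^{1/2}\le\left(128\,\kappa\,2^{-r}f(v^0)\right)^{1/2}.$$

The whole sequence therefore converges, and $f$ vanishes at its limit. Summing these lengths over $r\ge\lfloor l/N\rfloor$ gives the stated bound. □

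In fixed dimension one logarithm can be saved.

**Proposition 3.4 (Global convergence in fixed dimension)** *Suppose that $q\le1/(100n\lambda)$ and $\alpha\le1/\kappa$. Then the LJM converges to the solution of (1) from every $v^0\in\Omega$.*

Proof. Let $Q\subset\Omega$ be a compact box and $g\in R^n_+$. Suppose that, in each direction $i$ in which $Q$ has positive width, $s_i\le g_i$ somewhere on the upper face and $s_i\ge-g_i$ somewhere on the lower face. We claim that

$$\operatorname{diam}Q\le22\|g\|. \tag{9}$$

Take $x,y\in Q$ and $i$ with $x_i\ne y_i$. Let $p$ be the given point of the upper face. Let $\tilde x$ and $\tilde y$ be obtained from $p$ by replacing its $i$th coordinate by $x_i$ and $y_i$. Since $d_i>0$, we have $s_i\le g_i$ on $[\tilde x,\tilde y]$.

The segments $[x,y]$, $[x,\tilde y]$ and $[\tilde x,\tilde y]$ cover the same values of $v_i$, and any two consecutive ones lie in a triangle contained in $Q$. Two applications of (3) give

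$$\int_{[x,y]}(s_i-g_i)_+\,|dv_i|\le34q\lambda\,T(Q).$$

The lower face gives the same bound for $(-s_i-g_i)_+$. Summing over $i$, we get $T(Q)\le\|g\|\operatorname{diam}Q+0.68\,T(Q)$. Since $(\operatorname{diam}Q)^2\le7T(Q)$, (9) follows.

Next, if $\Delta_i^l>0$, then (2) and $\alpha\le1/\kappa$ give

$$s_i(v^l+\Delta_i^le_i)\le s_i(v^l)+\kappa\Delta_i^l\le0. \tag{10}$$

The reverse inequalities hold if $\Delta_i^l<0$.

Let $Q$ be the smallest box containing $v^0,\dots,v^l$. Each upper or lower face of $Q$ either contains $v^0$ or is first reached by a step to which (10) or its reverse applies. So (9) holds with $g_i=|s_i(v^0)|$, and the sequence is bounded.

Now let $Q=\prod_i[\liminf v_i^l,\limsup v_i^l]$. If the $i$th width is positive, there is a subsequence with $\Delta_i^l>0$ along which $v_i^{l+1}$ tends to the upper limit. An accumulation point of $v^l+\Delta_i^le_i$ along it lies on the upper face and has $s_i\le0$. The lower face is treated in the same way. Hence (9) holds with $g=0$, and the sequence converges. Its limit is a fixed point of the iteration. □

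## 4 Guiding the method along a circuit

In this section $\Omega=R^n$ and distances are measured in the maximum norm. A *circuit* is a simple closed path $p^0,p^1,\dots,p^m=p^0$, with $m\ge4$, along the edges of a translate of $[0,1]^n$, which uses every coordinate direction. Indices are taken modulo $m$. Edge $k$ joins $p^k$ to $p^{k+1}=p^k+\sigma_ke_{i_k}$, where $\sigma_k=\pm1$. Two edges with no common vertex are at distance 1.

We fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,1/4]$, $\theta=1$ on $[1,\infty)$ and $\theta'\le2$.

Suppose that on each edge the mapping drives the moving coordinate forward. We hold the other coordinates nearly still by placing thin layers in their way, inside which $d_j$ is large. The layers are slightly tilted, so that they recede as the moving coordinate advances and are never crossed.

**Proposition 4.1** *Let $M\ge100$ and $1/M\le q_0\le1/20$. Suppose that a smooth mapping $s^0$, diagonal matrices $D_0(v)$ and a circuit with at most $M$ edges satisfy*

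B1) *$M^{-1}I\le D_0\le MI$ and $\|D_0^{-1/2}(\nabla s^0-D_0)D_0^{-1/2}\|\le q_0$ on $R^n$;*

B2) *$\sigma_ks^0_{i_k}\le-1/M$ and $\|s^0\|_\infty\le M$ on edge $k$, for every $k$.*

*Then, for every sufficiently small $\epsilon>0$, there is a smooth mapping $B$ with $\|B(v)\|_\infty\le\epsilon$ such that $s=s^0+B$ has the following properties.*

C1) *$1/(4M)\le d_i(v)\le5M^{13}$, so that A1) holds with $\kappa=M^{15}$, and A2) holds with $q=10q_0$.*

C2) *There are a nonempty open set $V$ and $\bar\alpha>0$ such that, for $v^0\in V$ and $\alpha\le\bar\alpha$, the LJM moves by at most $8M^2\alpha$ per step, and any $\lceil M^4/\alpha\rceil$ consecutive iterates come within $1/8$ of every vertex of the circuit. In particular, the iterates do not converge.*

Proof. *Construction.* Note that $n\le M$. Put

$$\delta=M^{-4},\quad r=\delta/10,\quad\eta=M^{-9},\quad\nu=M^{-3},\quad\Lambda=M^{13},$$

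and let $\epsilon\le\eta$. Define the affine functions

$$t_k(v)=\sigma_k(v_{i_k}-p^k_{i_k}),\qquad c_k(v)=t_{k-1}(v)-1+\tfrac12t_k(v).$$

Thus $t_k$ measures progress along edge $k$, while $c_k$ takes the values $-1$, $0$ and $1/2$ at $p^{k-1}$, $p^k$ and $p^{k+1}$.

Let $\chi_k$ be a smooth function with values in $[0,1]$, equal to 1 within $1/8$ of edge $k$ and to 0 beyond distance $1/4$. At most two of the $\chi_k$ are nonzero at any point. Set $\chi_{k,i_k}=0$. For $j\ne i_k$, let $\chi_{kj}$ be $\chi_k$, multiplied by $\theta(c_k/r)$ if $j=i_{k-1}$ and by $\theta(-c_{k+1}/r)$ if $j=i_{k+1}$.

Choose a smooth function $g$ of period 1 with $g(0)=0$, $-\nu\le g'\le\Lambda$, and $g'=\Lambda$ on some interval $[0,w]$ with $0<w<1$. Then $|g|\le\nu$. Define

$$B_j(v)=\epsilon\sum_k\chi_{kj}(v)\left[g(\zeta^+_{kj})-g(\zeta^-_{kj})\right],\qquad\zeta^\pm_{kj}=\frac{\pm v_j-\eta t_k(v)}{\epsilon}.$$

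Clearly $|B_j|\le4\nu\epsilon\le\epsilon$.

*The Jacobian.* Write $\nabla B=\Gamma+R+R'$. Here $\Gamma$ is diagonal, with entries

$$\Gamma_j=\sum_k\chi_{kj}\left[g'(\zeta^+_{kj})+g'(\zeta^-_{kj})\right].$$

The matrix $R$ comes from differentiating the terms $\eta t_k$, and $R'$ from differentiating the $\chi_{kj}$. The matrix $R'$ tends to zero uniformly with $\epsilon$.

Put $C=D_0+\Gamma$, so that $C\ge D_0-4\nu I\ge D_0/2$. Let $\gamma_j$ be the sum of the absolute values of the at most four nonzero terms of $\Gamma_j$. Then $\gamma_j\le4\Lambda$ and $\gamma_j\le\Gamma_j+8\nu\le C_{jj}$. Row $j$ of $R$ has norm at most $\eta\gamma_j$, so row $j$ of $C^{-1/2}RC^{-1/2}$ has norm at most $\eta\sqrt{8M\Lambda}$. Therefore

$$\|C^{-1/2}RC^{-1/2}\|\le\eta\sqrt{8M^2\Lambda}\le1/M\le q_0.$$

For small $\epsilon$ we conclude that

$$\|C^{-1/2}(\nabla s-C)C^{-1/2}\|\le2q_0+q_0+q_0\le1/5.$$

Now P2) gives $\frac45C\le D\le\frac65C$, and C1) follows.

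*Single steps.* We have $\|\nabla s^0\|\le2M$. By B2), within $3\delta$ of edge $k$,

$$\sigma_ks_{i_k}\le-1/(2M),\qquad\|s\|_\infty\le2M. \tag{11}$$

A step from such a point increases $t_k$ and changes each coordinate by at most $8M^2\alpha$. We take $\bar\alpha=\epsilon w/(16M^2)$. The step then changes each of the functions $c_k$ by less than $r$, and each $\zeta^\pm_{kj}$ by at most $w$.

Suppose that, in addition, $c_k\ge0\ge c_{k+1}$. Then all the functions $\chi_{k',i_k}$ vanish at the point, so $d_{i_k}\le2M$ and

$$t_k\text{ increases by at least }\alpha/(4M^2). \tag{12}$$

Consider consecutive steps of this kind, all taken from points where $\chi_{kj}=1$. Whenever $\zeta^+_{kj}\in\mathbb Z+[0,w]$, we have $d_j\ge\Lambda/2$. Then $v_j$ moves by at most $4M\alpha/\Lambda\le\eta\alpha/(4M^2)$, so $\zeta^+_{kj}$ does not increase. Since $\zeta^+_{kj}$ cannot jump over such an interval, it never exceeds its initial value by more than 2. The same holds for $\zeta^-_{kj}$. As $t_k$ gains at most 2 in total, during these steps

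$$v_j\text{ stays within }2\epsilon+2\eta\le4\eta\text{ of its initial value}. \tag{13}$$

*The whole run.* Let $V$ be the set of points at distance less than $\delta/2$ from the midpoint of edge 0. We divide the run into alternating *cruises* and *turns*, starting with cruise 0. Cruise $k-1$ ends, and turn $k$ begins, at its first iterate with $c_k>-r$. Turn $k$ ends, and cruise $k$ begins, at its first iterate with $c_k\ge r$.

A coordinate $j$ is *parked* during cruise $k$ if $j\ne i_k$, and during turn $k$ if $j\notin\{i_{k-1},i_k\}$. Its *error* is then $|v_j-p_j^k|$. We prove the following by induction on the iterations, including the last iterate of each cruise and turn:

(a) in cruise $k$, $c_k\ge r$;

(b) in turn $k$, $|t_k|\le\delta+6r$ and $|t_{k-1}-1|\le\delta/2+4r$;

(c) every parked coordinate has error at most $\delta$.

These statements hold initially. They place cruise $k$ within $2\delta$ of edge $k$ and turn $k$ within $2\delta$ of $p^k$, so (11) applies to the next step.

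For (a), suppose that $r\le c_k\le2r$. Then $|t_k|\le2\delta+4r$ by (c), and the iterate is within $3\delta$ of $p^k$. By (11), both $t_{k-1}$ and $t_k$ increase, and so does $c_k$. If instead $c_k>2r$, one step leaves $c_k\ge r$.

For (b), the turn begins with $|c_k|\le r$ and $|t_k|\le\delta$, hence with $|t_{k-1}-1|\le\delta/2+r$. During the turn, $t_{k-1}$ and $t_k$ both increase, and $c_k$ gains at most $3r$. So $t_{k-1}$ gains at most $3r$ and $t_k$ gains at most $6r$.

For (c), let *stage* $k$ consist of the steps of turn $k$ taken from points with $c_k\ge0$, the steps of cruise $k$, and the steps of turn $k+1$ taken from points with $c_{k+1}<0$. The stages divide the run into consecutive intervals. At every step of stage $k$ we have $c_k\ge0>c_{k+1}$, and $\chi_{kj}=1$ for each parked $j$. By (13), a parked coordinate drifts by at most $4\eta$ in one stage.

Every direction occurs in the circuit, so a coordinate remains parked for at most $m$ stages. Its total drift is at most $4\eta m\le r$. By (b), or by the choice of $V$, it became parked with error at most $\delta/2+4r$. Its error therefore stays at most $\delta/2+5r=\delta$. This completes the induction.

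By (12), each stage lasts at most $8M^2/\alpha$ steps. Stage $k\ge1$ begins within $2\delta$ of $p^k$. This proves C2). □

## 5 Counterexamples

We use Hilbert's inequality in the following form (Hardy et al., 1952). A finite matrix with entries $1/(j-i+\frac12)$ has norm at most $\pi$, and so does one with entries $1/(i-j)$ for $i\ne j$ and zero diagonal.

The first two examples share some functions of one variable. Let $L\ge40$ and $\omega=1/(e^L-1)$. Let $\varrho$ be smooth, with $\varrho(x)=x$ on $I=[-\omega/4,1+\omega/4]$, with $0\le\varrho'\le1$, and with values in $[-\omega/2,1+\omega/2]$. Put

$$h(x)=\frac1{1+\omega-\varrho(x)},\qquad U(x)=\ln\big((1+\omega)h(x)\big).$$

Since $h'=h^2\varrho'$ and $U'=h\varrho'$, we have

$$0<h\le2e^L,\quad U'^2\le h'\le h^2,\quad h'=h^2\text{ on }I,\quad|U|\le2L,\quad U(0)=0,\quad U(1)=L. \tag{14}$$

### 5.1 Results in high dimension

**Proposition 5.1** *For every sufficiently large $\kappa$ there are a dimension $n$ and a smooth mapping on $R^n$ satisfying A1), and A2) with $q=10^6/\ln^2\kappa$, for which the LJM fails to converge for every sufficiently small $\alpha$ and every starting point in a fixed nonempty open set.*

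Proof. Let $L=(\ln\kappa)/45$, $N=\lceil e^L\rceil$ and $n=3N$. Divide the coordinates into three groups $X,Y,Z$ of size $N$. Define

$$H_{ij}=\frac1{j-\lceil i/2\rceil+\frac12},\qquad1\le i,j\le N.$$

This matrix repeats each row of the first Hilbert matrix at most twice, so $\|H\|\le\sqrt2\,\pi<5$. Let $K$ be given by

$$(Kz)_Y=L^{-2}Hz_X,\qquad(Kz)_Z=L^{-2}Hz_Y,\qquad(Kz)_X=L^{-2}Hz_Z.$$

Define $a(v)\in[0,1]^n$ by

$$a_i=1-\theta((Kz)_i),\qquad z_j=a_jU(v_j). \tag{15}$$

As a function of $a$, the right side has Lipschitz constant at most $2\cdot5L^{-2}\cdot2L\le1/2$. So (15) has a unique solution, which is smooth in $v$ by the implicit function theorem.

Choose a smooth $\varphi$ with $\varphi(x)=(x-2)/4$ on $[0,1]$, with $1/4\le\varphi'\le4e^{2L}$, and with $\varphi'=4e^{2L}$ outside $I$. Put

$$s_i^0(v)=a_i(v)^2h(v_i)+\varphi(v_i),\qquad(D_0)_{ii}=a_i^2h'(v_i)+\varphi'(v_i).$$

Let $\dot a$ be the derivative of $a$ in a direction $u$. Differentiating (15) and using $U'^2\le h'$, we find

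$$\|\dot a\|\le10L^{-2}\|u\|_{D_0}+\tfrac12\|\dot a\|.$$

Also $((\nabla s^0-D_0)u)_i=2a_ih(v_i)\dot a_i$, and $a_i^2h(v_i)^2\le(D_0)_{ii}$ by (14) and the choice of $\varphi$. Hence B1) holds with $q_0=40/L^2$ and $M=e^{3L}$.

The circuit lies on $[0,1]^n$ and starts at $v_X=(1,\dots,1)$, $v_Y=v_Z=0$. For $k=1,\dots,N$, raise to 1, one after another, the coordinates $Y_i$ with $\lceil i/2\rceil=k$, if there are any, and then lower $X_k$ to 0. Repeat this phase with $(Y,Z)$ and then with $(Z,X)$ in place of $(X,Y)$. The path closes after $6N\le M$ edges. It is simple, because the three phases, without their last vertices, lie in the disjoint sets

$$\{v_X\ne0,\ v_Z=0\},\qquad\{v_Y\ne0,\ v_X=0\},\qquad\{v_Z\ne0,\ v_Y=0\}.$$

By symmetry we check B2) in the first phase only. There $v_Z=0$, so $a_i=1$ for all $i\in X$. On an edge that lowers a coordinate of $X$, the corresponding component of $s^0$ is $h+\varphi\ge1-e^{-L}-1/2>1/4$.

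On the edge that raises $Y_i$, put $k=\lceil i/2\rceil\le(N+1)/2$. The $j$th entry of $z_X$ is $L$ for $j\ge k$ and 0 otherwise. Thus

$$(Kz)_{Y_i}=\frac1L\sum_{j=k}^N\frac1{j-k+\frac12}\ge\frac{\ln(2(N-k)+3)}{L}\ge1.$$

So $a_{Y_i}=0$, and the corresponding component of $s^0$ is $\varphi\le-1/4$. Finally, $\|s^0\|_\infty\le2e^L+1\le M$ on the cube.

Proposition 4.1 now gives the required mapping, since $M^{15}=\kappa$ and $10q_0=400/L^2\le10^6/\ln^2\kappa$. □

### 5.2 Results in the plane

**Proposition 5.2** *For every $n\ge2$ and every sufficiently large $\kappa$, the conclusion of Proposition 5.1 holds in $R^n$ with $q=7200/\ln\kappa$.*

Proof. It suffices to treat $n=2$, since we can add coordinates with $s_i=v_i$. Let $L=(\ln\kappa)/45\ge320$ and $\mu=e^{-2L}$. Choose a smooth odd $\varphi$ with $\varphi(x)=\mu x$ on $[-1,1]$, with $\mu\le\varphi'\le4e^{2L}$, and with $\varphi'=4e^{2L}$ for $|x|\ge1+\omega/4$. Put

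$$A(x)=1-\theta(U(x)/L),\qquad\tilde h(x)=\theta(2x)h(x)+2\mu.$$

Then $A=1$ on $(-\infty,1/2]$, $A(1)=0$ and $|A'|\le2\sqrt{h'}/L$. By (14),

$$\theta(2x)^2h^2\le\tilde h'+\varphi',\qquad\tilde h^2\le3(\tilde h'+\varphi'). \tag{16}$$

Define $G(x,y)=(F(x,y),F(y,-x))$, where

$$F(x,y)=A(-y)^2\,\tilde h(x)-A(y)^2\,\tilde h(-x)+\varphi(x).$$

The diagonal entries $d_1,d_2$ of $\nabla G$ lie in $[\mu,e^{3L}]$. We claim that both off-diagonal entries have absolute value at most $(16/L)\sqrt{d_1d_2}$.

The mapping $G$ commutes with a quarter turn, and $\partial F/\partial y=0$ for $|y|\le1/2$. So it suffices to bound $\partial F/\partial y$ for $y>1/2$, where

$$|\partial F/\partial y|\le\frac4L\,A(y)\,\tilde h(-x)\sqrt{h'(y)}.$$

There are two cases.

Case 1, where $x\le1/2$. Then $A(x)=1$, so $d_2\ge h'(y)$. By (16), $A(y)^2\tilde h(-x)^2\le3d_1$. The claim follows.

Case 2, where $x>1/2$. Then $\tilde h(-x)=2\mu$ and $h'(y)\le4/\mu$, so $|\partial F/\partial y|\le16\sqrt\mu/L$. By (16), $d_1\ge h(x)^2\ge1$, and $d_2\ge\mu$. The claim follows again.

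Thus $G$ satisfies A2) with $q_0=16/L$. On the top side of the square $[-1,1]^2$ we have $F(x,1)=\tilde h(x)+\mu x\ge\mu$. By symmetry, $s^0(v)=G(2v)/2$ satisfies B2) on the counterclockwise boundary of $[-\frac12,\frac12]^2$, with $M=e^{3L}$. It also satisfies B1), with $D_0$ the diagonal of $\nabla s^0$. Proposition 4.1 gives $q=160/L$. □

### 5.3 Results on the size of the step

**Proposition 5.3** *For every $q\in(0,1)$ there is a smooth mapping on some Euclidean space that satisfies A2) with this $q$ and A1) with some $\kappa$, and for which the unconstrained LJM behaves as follows:*

1. *for every sufficiently small $\alpha$, it fails to converge from all points of a fixed nonempty open set;*
2. *for every $\alpha$ in a neighborhood of 1, it converges linearly to the solution from every starting point;*
3. *for every $\alpha\ge2$, it fails to converge from some starting point.*

Proof. Take $n$ so large that $q_0=2\pi/\ln n\le q/20$. Let $s^0(x)=x-Kx$, where $K_{ii}=0$ and

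$$K_{ij}=\frac2{(i-j)\ln n}\qquad(i\ne j).$$

Then $\|K\|\le q_0$, and B1) holds with $D_0=I$ and $M=2n$.

On $[-\frac12,\frac12]^n$, start at the lowest vertex, raise the coordinates $1,\dots,n$ in turn, and then lower them in the same order. While $x_i$ is raised,

$$(Kx)_i=\frac1{\ln n}\sum_{j\ne i}\frac1{|i-j|}\ge1,$$

so $s_i^0\le-1/2$. Since $s^0$ is odd and $\|s^0\|\le\sqrt n$ on the cube, B2) holds. Let $B$ be given by Proposition 4.1.

We add two coordinates that detect whether the step is close to 1. For $c>0$, put

$$\tau=\frac{c\,e^{-8M^4}}{64M^2},\qquad\gamma(y)=\theta(y_1/\tau)\,\theta(y_2/\tau),$$

$$s(x,y)=\big(s^0(x)+\gamma(y)B(x),\;\;y_1-c\,\theta(4x_1),\;\;y_2-c\,\theta(-4x_1)\big).$$

The first diagonal block of $\nabla s$ is a convex combination of $\nabla s^0$ and $\nabla s^0+\nabla B$. By C1) and P3), its diagonal lies in $[1/(4M),5M^{13}]$ and it satisfies A2) with constant $10q_0$. The second diagonal block is the identity. The other two blocks have norms at most $8c$ and $3\sqrt n\,\epsilon/\tau$. Choosing first $c$ and then $\epsilon$ small, we obtain A1), and A2) with constant $11q_0\le q$. The solution is the origin, and

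$$y_1^{l+1}=(1-\alpha)y_1^l+\alpha c\,\theta(4x_1^l),\qquad y_2^{l+1}=(1-\alpha)y_2^l+\alpha c\,\theta(-4x_1^l). \tag{17}$$

For statement 1, let $\alpha\le\bar\alpha$ and let $x^l$ be a sequence as in C2). Define $y^l$ by (17), with $y_1^0,y_2^0>c$. Put $P=2\lceil M^4/\alpha\rceil$, so that $(1-\alpha)^P\ge e^{-8M^4}$.

Among any $P$ consecutive iterates, one in the first half has $x_1\ge3/8$. By the bound on the steps in C2), at least $1/(64M^2\alpha)$ of the $P$ iterates have $x_1\ge1/4$. Likewise, at least that many have $x_1\le-1/4$. Hence (17) gives $y_1^l,y_2^l\ge\tau$ for $l\ge P$. For $l<P$ the same bound follows from the initial values. So $\gamma(y^l)=1$ for all $l$, and $(x^l,y^l)$ is the sequence generated by the LJM for $s$. It does not converge.

For statement 2, let $|1-\alpha|\le\tau/(8c)$, a number smaller than $1/4$. From any starting point, (17) eventually gives $|y_1^l|,|y_2^l|\le2c$. One of $\theta(4x_1^l)$ and $\theta(-4x_1^l)$ is always zero, so eventually $\min(y_1^l,y_2^l)\le\tau/4$ and $\gamma(y^l)=0$. From then on,

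$$x^{l+1}=(1-\alpha)x^l+\alpha Kx^l,$$

which is a contraction. Thus $x^l$ tends to zero linearly, and by (17) so does $y^l$.

For statement 3, start from $x^0=0$ and $y^0=(1,0)$. Then $x^l=0$ and $y^l=((1-\alpha)^l,0)$. □

**Remark.**

- The iterates in Propositions 5.1 and 5.2 stay bounded, so these examples also apply on a sufficiently large compact box.
- Proposition 5.3 exhibits the three regimes reported by Wu (1992), but it does not explain his run, which took place on a segment. There the iteration projects $t-\alpha\phi(t)$ on an interval. If $\phi$ is Lipschitz continuous, this map is nondecreasing for small $\alpha$, so sufficiently small steps do converge.

## 6 Conclusions

Under A1) and A2), we have determined the order of the interaction that the damped linearized Jacobi method tolerates on a box as $\kappa\to\infty$. It is $1/\log\kappa$ in each fixed dimension $n\ge2$ (Propositions 3.4 and 5.2) and $1/\log^2\kappa$ uniformly in the dimension (Propositions 3.3 and 5.1). One logarithm comes from the variation of a slope during the movement of a single coordinate. The other comes from the order in which many coordinates move. Proposition 5.3 shows further that reducing the step can turn a globally convergent iteration into a nonconvergent one, however small $q$ is.

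The constants in our upper and lower bounds are far apart, and the examples need very large values of $\kappa$. We have not determined the joint dependence of the threshold on $n$ and $\kappa$. The convergence proofs use the box through (2), which holds for each coordinate separately. The threshold on general polyhedra, including the restricted problems of simplicial decomposition, is not settled here.
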